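# The Extra-Gradient Rate Is a Computational Threshold for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study accuracy certificates for variational inequalities (VIs) whose mapping need not be monotone. If the mapping has modulus of continuity $\omega$ on a set of diameter $D$, then $k$ steps of the Extra-Gradient Method (EGM) give a certificate with $k$ points and residual at most $E_\omega(k)=(D/\sqrt k)\,\omega(D/\sqrt k)$. We prove that no efficient algorithm improves on this by more than an absolute constant $c$. For every modulus and every $k$, finding $k$ points with residual at most $cE_\omega(k)$ is PPAD-hard and needs $\exp(n^{\Omega(1)})$ mapping evaluations in dimension $n$, although one point with zero residual exists. The main tool is a gap amplification theorem for Brouwer's problem with an optimal Lipschitz constant. We also show that in games with many players and two actions each, no efficient learning dynamics, even a centralized one, improves the exponent in the $\sqrt T$ regret bound without a polynomial loss in the number of players.

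## 1 Introduction

Variational inequalities describe optimality and equilibrium conditions in optimization, saddle-point problems and games. They are tractable when the mapping is monotone. In general they contain Brouwer's fixed-point problem, which is PPAD-hard (Papadimitriou, 1994) and needs exponentially many evaluations (Hirsch et al., 1989). Both statements remain true at constant accuracy in the Euclidean norm (Rubinstein, 2016).

EGM (Korpelevich, 1976; Nemirovski, 2004) nevertheless produces something meaningful for every mapping. Its iterates form an *accuracy certificate*: a weighted list of points that satisfies the VI on average, up to an error called the residual (Nemirovski et al., 2010). Chakraborty, Rodomanov, Stich and Nedić (2026) make this residual their accuracy measure. They give step-size rules that adapt to an unknown modulus of continuity, and their bound on the residual does not use monotonicity. For a nonmonotone mapping, a certificate is a finitely supported solution of the *expected VI* of Zhang et al. (2025), a relative of coarse correlated equilibrium.

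This leaves a wide gap. For an $L$-Lipschitz mapping, a certificate with residual $\varepsilon$ and $LD^2/\varepsilon$ points is easy to find, while a certificate with one point is a solution of the VI and is hard to find. Where does the hardness begin?

The classical lower bounds (Nemirovsky, 1992; Ouyang and Xu, 2021) do not answer this. They count oracle calls, so they do not constrain a method that works longer and returns fewer points. For Lipschitz monotone mappings such methods exist, and one point suffices (Diakonikolas, 2020). Without monotonicity, Carathéodory-type arguments give about $n$ points (Foster and Hart, 2021; Soleymani et al., 2026), which does not help in high dimension.

The closest hardness results that we know are of two kinds. The first concerns *sparse* equilibria, which are mixtures of few product distributions. Foster et al. (2023) used them to prove computational lower bounds for learning in Markov games. Anagnostides et al. (2024) and Peng and Rubinstein (2024) treated extensive-form and Bayesian games. For two-player normal-form games, Anagnostides et al. (2025) obtained lower bounds in a sum-of-squares model.

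The second is the theorem of Gao et al. (2024) that a cell with only three colors is hard to find in a high-dimensional Sperner coloring. It is close in spirit to our construction. However, its grid is exponentially fine, so it gives no useful control of the modulus of continuity, and that control is what locates the threshold.

**Contributions:**

(1) We determine, up to an absolute constant, the smallest residual that an efficient algorithm can guarantee with $k$ points. It is the EGM rate $E_\omega(k)$, for every modulus $\omega$ and every $k$ (Theorem 4.1).

(2) We prove a gap amplification theorem for Brouwer's problem (Theorem 3.4). A continuous map $p$ from the unit ball to the nonnegative unit vectors has a point with $\langle p(x),x\rangle=1$. We show that reaching even $\langle p(x),x\rangle>h$ is hard for $O(1/h)$-Lipschitz maps. This Lipschitz constant is optimal.

(3) For games with two actions per player, we prove that a mixture of $k$ product distributions with equilibrium error of order $k^{-1/2-\gamma}$ is hard to find, for every $\gamma>0$ (Theorem 5.1). Multiplicative weights attains $O(k^{-1/2})$.

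**Notation.** Norms are Euclidean. The unit ball of $\mathbb R^n$ is $\mathbb B^n$, and $\mathbb S^n_+$ is the set of unit vectors in $\mathbb R^n$ with nonnegative entries. For $v\in\mathbb R^m$, let $\operatorname{rms}(v)=\|v\|/\sqrt m$. Projection onto a convex set $X$ is $\Pi_X$, and $[s]_+=\max\{s,0\}$.

## 2 Problem Formulation

Let $X\subset\mathbb R^n$ be compact and convex with diameter at most $D$, and let $F:X\to\mathbb R^n$. The VI asks for $x^*\in X$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in X$. We do not assume monotonicity.

### 2.1 Modulus of Continuity

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nonincreasing. Thus
$$\omega(\rho)\min\{1,t/\rho\}\le\omega(t)\le\omega(\rho)\max\{1,t/\rho\}\qquad\forall t,\rho>0.\tag{1}$$

**Assumption 2.1.** $\|F(x)-F(y)\|\le\omega(\|x-y\|)$ for all distinct $x,y\in X$.

Hölder mappings correspond to $\omega(t)=Ht^\nu$ with $\nu\in[0,1]$. The $(\delta,L)$-continuous mappings of Chakraborty et al. (2026) correspond to
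$$\omega(t)=\inf_{\delta>0}\sqrt{L(\delta)^2t^2+4L(\delta)\delta}.\tag{2}$$
This is a modulus unless it vanishes identically, in which case $F$ is constant.

### 2.2 Residual Function

A *certificate of size $k$* consists of points $x_1,\dots,x_k\in X$ and weights $\lambda_t\ge0$ with sum one. Its *residual* is
$$\epsilon=\max_{x\in X}\sum_{t=1}^k\lambda_t\langle F(x_t),x_t-x\rangle .$$
Our benchmark is
$$E_\omega(k)=\frac D{\sqrt k}\,\omega\!\left(\frac D{\sqrt k}\right).$$
The following bound is standard. We include its proof to show that monotonicity plays no role.

**Lemma 2.2.** *Under Assumption 2.1, EGM with a suitable constant step size finds a certificate of size $k$ and residual at most $E_\omega(k)$, using $2k$ evaluations of $F$.*

For the modulus (2), Theorem 4.1 of Chakraborty et al. (2026), with their Rule 1 and $\widehat D=D$, gives expected residual at most $7E_\omega(k)+9\sigma D/\sqrt k$. Here $\sigma^2$ is the oracle variance, and neither $\omega$ nor $\sigma$ is known to the method. Averaging oracle calls reduces $\sigma$ without enlarging the certificate. Noise therefore does not affect the attainable size, and we prove the lower bounds for exact oracles.

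### 2.3 Computational Models

In the *query model*, a randomized algorithm evaluates the mapping at points of its choice and must succeed with probability $2/3$. In the *white-box model*, the mapping is given by a program that approximates its values to any requested number of bits in polynomial time. Outputs and $D$ are then rational. In both models, the points and weights of the certificate are unrestricted.

We use one external hardness result.

**Theorem 2.3** (Rubinstein, 2016; see also Babichenko and Rubinstein, 2017). *There are absolute constants $\Lambda\ge1$, $\beta\in(0,1)$ and $c_0>0$ for which the following task is hard: given a $\Lambda$-Lipschitz map $f:[0,1]^m\to[0,1]^m$, find $z$ with $\operatorname{rms}(f(z)-z)\le2\beta$. Namely:*

*(i) It is PPAD-hard in the white-box model.*

*(ii) It needs at least $2^{c_0m}$ queries for all $m$ in an infinite set $\mathcal M$.*

These papers use the cube $[-1,2]^m$, which we have rescaled. From now on, $f$ denotes such a map.

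## 3 Construction of Hard Mappings

A certificate can have a small residual for two reasons: the values $F(x_t)$ may cancel, or the products $\langle F(x_t),x_t\rangle$ may be negative. We take $F$ proportional to $-p$, where $p$ has values in $\mathbb S^n_+$. This limits cancellation, because
$$\Big\|\sum_{t=1}^k\lambda_tp(x_t)\Big\|^2\ge\sum_{t=1}^k\lambda_t^2\ge\frac1k .\tag{3}$$
It remains to make it hard to find any $x$ with $\langle p(x),x\rangle$ of order $1/\sqrt k$.

**Definition 3.1.** An *$(h,K)$-evader* for $f$ in dimension $n$ is a $K$-Lipschitz map $p:\mathbb B^n\to\mathbb S^n_+$ with two properties.

(a) The value $p(x)$ is computed by evaluating $f$ at no more than $n^2$ points, called the *probes* of $x$.

(b) If $\langle p(x),x\rangle>h$, then some probe $z$ of $x$ satisfies $\operatorname{rms}(f(z)-z)\le\beta$.

We call $x$ *revealing* if it has such a probe.

The product $hK$ measures the quality of an evader. It cannot be very small for a hard instance. Indeed, if $h\le1/2$ and $hK\le1/8$, then $x=2h\,p(0)$ satisfies $\langle p(x),x\rangle\ge2h(1-2hK)>h$. We first make $h$ small at the price of a large product $hK$, and then bring this product down to a constant.

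### 3.1 Reducing the Correlation

For $u\in\mathbb R$, define the unit vector
$$e(u)=(e_0(u),e_1(u))=\frac{(1,\exp u)}{\sqrt{1+\exp 2u}} .$$
Fix a depth $\tau\ge2$ and let $n=m2^\tau$. Index the coordinates by pairs $(g,b)$ with $g\in\{1,\dots,m\}$ and $b\in\{0,1\}^\tau$. They are the leaves of $m$ binary trees.

Given $x\in\mathbb B^n$, put $w_{g,b}=|x_{g,b}|+n^{-1/2}$. For a binary string $s$, let $W_g(s)$ be the norm of the entries $w_{g,b}$ for which $b$ begins with $s$. Starting from $\alpha_g(\emptyset)=1$, compute for $t=1,\dots,\tau$:
$$\begin{aligned}
y_{t,g}=(y_{t,g,0},y_{t,g,1})&=\sum_{|s|=t-1}\alpha_g(s)\,\big(W_g(s0),W_g(s1)\big),\\
z_{t,g}&=\Pi_{[0,1]}\ln(y_{t,g,1}/y_{t,g,0}),\\
u_t&=f(z_t),\\
\alpha_g(si)&=\alpha_g(s)\,e_i(u_{t,g})\qquad(|s|=t-1,\ i\in\{0,1\}).
\end{aligned}\tag{4}$$
The vector $z_t\in[0,1]^m$ records how the input divides its mass at level $t$. The output divides its own mass according to $f(z_t)$. Unless $z_t$ is almost a fixed point, the two divisions disagree in many trees, and correlation is lost.

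We keep only the trees with substantial total disagreement:
$$\begin{gathered}
d_g=\Big(\frac1\tau\sum_{t=1}^\tau(u_{t,g}-z_{t,g})^2\Big)^{1/2},\qquad \chi_g=[d_g-\beta/2]_+,\qquad q_{g,b}=\frac{\chi_g\,\alpha_g(b)}{\sqrt m},\\
\tilde q=q+\big[\beta/2-\|q\|\big]_+\frac{\mathbf 1}{\sqrt n},\qquad p(x)=\frac{\tilde q}{\|\tilde q\|}.
\end{gathered}\tag{5}$$

**Lemma 3.2.** *There is an absolute constant $a\ge1$ such that, for every $h\in(0,1/2]$, construction (4)–(5) with a suitable $\tau$ is an $(h,h^{-a})$-evader in a dimension $n$ with $4\le n\le mh^{-a}$.*

### 3.2 Reducing the Lipschitz Constant

Let $p_1,p_2$ be evaders with parameters $(h_1,K_1)$ and $(h_2,K_2)$, in dimensions $n_1,n_2\ge4$. Split $x\in\mathbb B^{n_1n_2}$ into blocks $x_1,\dots,x_{n_1}\in\mathbb R^{n_2}$. The map $p_1$ will choose the weight of each block from the block norms, and $p_2$ will choose a direction inside each block.

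Let $s_\ell=2^{-\ell}$ for $0\le\ell\le\bar\ell=\lceil\frac12\log_2n_1\rceil$. For $v\in\mathbb R^{n_2}$, define
$$Q(0,v)=0,\qquad Q(s_\ell,v)=s_\ell\;p_2\!\left(\Pi_{\mathbb B^{n_2}}\frac{v}{h_1s_\ell}\right).\tag{6}$$
Extend $Q(\cdot,v)$ to $[0,1]$ by linear interpolation. Then set
$$\alpha=p_1(\|x_1\|,\dots,\|x_{n_1}\|),\qquad q=\big(Q(\alpha_j,x_j)\big)_{j=1}^{n_1},\qquad p(x)=\frac q{\|q\|}.\tag{7}$$

**Lemma 3.3.** *Construction (6)–(7) is a $(6h_1h_2,\ 5K_1+2K_2/h_1)$-evader in dimension $n_1n_2$.*

The correlations multiply, but the Lipschitz constants do not. This is the purpose of the fixed scales $s_\ell$: the output of $p_1$ never enters the argument of $p_2$, so no term $K_1K_2$ appears. Repeated composition therefore improves the quality of an evader.

**Theorem 3.4.** *There are absolute constants $\kappa_*\ge2$, $a'>0$ and $\theta\in(0,1)$ with the following property. For every $h\in(0,1/2]$ and every integer $r\ge0$, there is an $(h,\kappa/h)$-evader for $f$ with*
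$$\kappa=\max\{\kappa_*,\,h^{-a\theta^r}\}\qquad\text{in dimension}\qquad n\le m^{r+1}h^{-a'}.$$
*The dimension depends only on $m,h,r$. Given a program for $f$, the evader and its probes can be approximated in time polynomial in $n$, the program size and the number of requested bits. In particular, $r=O(\log\log(4/h))$ gives an $(h,\kappa_*/h)$-evader.*

## 4 Complexity Analysis

Let $\mathrm{Cert}(\omega,D,k,\varepsilon)$ be the following task. The input is a Lipschitz mapping that satisfies Assumption 2.1 on a Euclidean ball of diameter $D$ in $\mathbb R^n$. The output must be a certificate of size at most $k$ with residual at most $\varepsilon$.

Since the mapping is continuous, a certificate of size one with zero residual exists. Any obstruction is therefore purely computational. By Lemma 2.2, the task takes $2k$ evaluations when $\varepsilon=E_\omega(k)$.

**Theorem 4.1.** *There are absolute constants $c\in(0,1)$ and $C$ such that the following hold for every modulus $\omega$ and every $D>0$.*

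*(i) For every fixed $k\ge1$, the task $\mathrm{Cert}(\omega,D,k,cE_\omega(k))$ is PPAD-hard.*

*(ii) For every $k\ge1$ and $m\in\mathcal M$, there is a dimension*$$n\le(2k)^C\,m^{C\log_2\log_2(4k)}$$
*in which this task needs at least $2^{c_0m}/n^2-k$ queries.*

*(iii) For every $\gamma>0$, there is a constant $C_\gamma$ such that, for the residual $ck^{-\gamma}E_\omega(k)$, statement (ii) holds with $n\le(2km)^{C_\gamma}$. If $\omega(D/\sqrt k)$ can be approximated within a factor of two in time polynomial in $k$, then this task is PPAD-hard even on instances with $n\le k^{C_\gamma}$.*

Parts (i) and (ii) locate the threshold up to a constant that depends on neither $\omega$ nor $k$. Part (iii) shows that its exponent does not change when the certificate size is a power of the dimension.

Thus the universal rules of Chakraborty et al. (2026) are optimal in a strong sense. No polynomial amount of line search, inner iterations or post-processing yields a substantially better certificate of the same size.

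**Corollary 4.2.** *Let $\omega(t)=Ht^\nu$ with $\nu\in[0,1]$, fix $\varepsilon>0$, and put*
$$k_\nu=\left(\frac{HD^{1+\nu}}{\varepsilon}\right)^{2/(1+\nu)}.$$
*A certificate with residual at most $\varepsilon$ and size $\lceil k_\nu\rceil$ can be found with $2\lceil k_\nu\rceil$ evaluations. For every integer $1\le k\le c^2k_\nu$, finding one of size $k$ is PPAD-hard and needs $\exp(n^{\Omega(1)})$ queries for infinitely many $n$.*

**Remark 4.3.** The attainable size measures the failure of monotonicity. Suppose that $F$ is Lipschitz and that $F+\mu I$ is monotone. The proximal point method with step $1/(2\mu)$ has strongly monotone subproblems, and its first $k$ iterates have residual at most $\mu D^2/k$. Every $\mu$-Lipschitz mapping lies in this class, so Theorem 4.1 with $\omega(t)=\mu t$ shows that this order is optimal too.

## 5 Games with Many Players

Consider a game with $N$ players, actions $s_i\in\{-1,1\}$ and payoffs $U_i:\{-1,1\}^N\to[-1,1]$. The payoffs are given by a program, or by an oracle on pure profiles.

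A distribution $\pi$ on profiles is an *$\varepsilon$-coarse correlated equilibrium* ($\varepsilon$-CCE) if
$$\mathbb E_\pi U_i(s_i',s_{-i})\le\mathbb E_\pi U_i(s)+\varepsilon\qquad\forall i,\ \forall s_i'\in\{-1,1\}.$$
It is *$k$-sparse* if it is a mixture of $k$ product distributions. The case $k=1$ is approximate Nash equilibrium. Running multiplicative weights for $k$ rounds, with expected payoffs estimated by sampling, gives a $k$-sparse $O(k^{-1/2})$-CCE.

**Theorem 5.1.** *For every $\gamma>0$, there are $c_\gamma,C_\gamma>0$ such that finding a $k$-sparse $c_\gamma k^{-1/2-\gamma}$-CCE is hard in the following senses.*

*(i) It is PPAD-hard for every fixed $k$, and also on instances with $N\le k^{C_\gamma}$.*

*(ii) For every $k\ge1$ and $m\in\mathcal M$, there is $N\le(2km)^{C_\gamma}$ for which it needs at least $2^{c_0m}/N-k$ payoff queries.*

Optimistic dynamics achieve regret $O(\sqrt N\,T^{1/4})$ (Syrgkanis et al., 2015) and $O(N\log^4T)$ (Daskalakis et al., 2021) after $T$ rounds. The next statement shows that some polynomial dependence on $N$ is unavoidable, even when a single algorithm controls all the players.

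**Corollary 5.2.** *Let $\gamma>0$. No dynamics that uses $\operatorname{poly}(N,T)$ payoff queries can guarantee regret at most $N^{o(1)}T^{1/2-\gamma}$ to all players with probability $2/3$. Unless $\mathrm{PPAD}\subseteq\mathrm{FP}$, the same holds for deterministic polynomial-time dynamics that are given the payoff program.*

## 6 Conclusion

For general VIs, the EGM rate marks the boundary between certificates that take a dimension-free number of evaluations and certificates that are as hard as Brouwer's problem. This holds for every modulus of continuity.

The results have three limitations. We have not optimized the constant $c$, and our proof makes it very small. The bound that is sharp up to a constant needs dimension $m^{O(\log\log k)}$, so in polynomial dimension we lose a factor $k^\gamma$ when $k$ grows. Finally, our games have many players, and we prove nothing about sparse equilibria of two-player games.

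## A Auxiliary Results

**Lemma A.1.** *The map $v\mapsto v/\|v\|$ is $1/\rho$-Lipschitz on $\{v:\|v\|\ge\rho\}$.*

*Proof.* On this set it equals $1/\rho$ times the projection onto the ball of radius $\rho$. ∎

**Lemma A.2.** *Fix an integer $j\ge2$. In time $n^{O(j)}$, one can construct a list $\xi_1,\dots,\xi_N\in\{-1,1\}^n$ of length $N=n^{O(j)}$ such that every unit vector $v$ satisfies*
$$\frac1N\sum_i\langle\xi_i,v\rangle^2=1,\qquad\frac1N\sum_i\langle\xi_i,v\rangle^{2j}\le(2j)^j,\qquad\frac1N\sum_i|\langle\xi_i,v\rangle|\ge\frac1{\sqrt3}.$$

*Proof.* Alon et al. (1986) construct a list of this length such that a uniformly random member $\xi$ has $2j$-wise independent uniform entries. The moments of $Y=\langle\xi,v\rangle$ up to order $2j$ then agree with those for independent signs. In particular, $\mathbb EY^2=1$, $\mathbb EY^4\le3$ and $\mathbb EY^{2j}\le(2j-1)!!\le(2j)^j$. The last claim follows from Hölder's inequality $\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$. ∎

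## B Proofs for Section 2

### B.1 Proof of Lemma 2.2

Let $\rho=D/\sqrt k$ and $\eta=\rho/\omega(\rho)$. From any $v_0\in X$, EGM computes
$$x_t=\Pi_X(v_{t-1}-\eta F(v_{t-1})),\qquad v_t=\Pi_X(v_{t-1}-\eta F(x_t)).$$
For every $x\in X$, the optimality conditions of the two projections give
$$\begin{aligned}
2\eta\langle F(x_t),v_t-x\rangle&\le\|v_{t-1}-x\|^2-\|v_t-x\|^2-\|v_t-v_{t-1}\|^2,\\
2\eta\langle F(v_{t-1}),x_t-v_t\rangle&\le\|v_t-v_{t-1}\|^2-\|x_t-v_t\|^2-\|x_t-v_{t-1}\|^2 .
\end{aligned}$$
Add these and apply Young's inequality to $2\eta\langle F(x_t)-F(v_{t-1}),x_t-v_t\rangle$. This yields
$$2\eta\langle F(x_t),x_t-x\rangle\le\|v_{t-1}-x\|^2-\|v_t-x\|^2+\eta^2\|F(x_t)-F(v_{t-1})\|^2-\|x_t-v_{t-1}\|^2 .$$
By (1), $\eta\,\omega(s)\le\max\{\rho,s\}$, so the last two terms sum to at most $\rho^2$. Summing over $t$ and using equal weights, we obtain $2\eta k\epsilon\le D^2+k\rho^2=2k\rho^2$. Hence $\epsilon\le\rho\,\omega(\rho)=E_\omega(k)$. ∎

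## C Proofs for Section 3

### C.1 Proof of Lemma 3.2

Choose an integer $\tau$ between $128\beta^{-2}\ln(2/h)$ and twice this number. The probes are $z_1,\dots,z_\tau$, and $\tau\le n^2$.

Write $\alpha_g=(\alpha_g(b))_{b\in\{0,1\}^\tau}$. By (4),
$$\alpha_g=e(u_{1,g})\otimes\dots\otimes e(u_{\tau,g}),$$
which is a nonnegative unit vector. Thus $\|q\|=\operatorname{rms}(\chi)$. Both summands of $\tilde q$ are nonnegative, so
$$\|\tilde q\|\ge\max\{\|q\|,\ \beta/2-\|q\|\}\ge\beta/4.\tag{8}$$
Hence $p$ is well defined and has values in $\mathbb S^n_+$.

*Correlation.* The polar angle of $e(u)$ is $\arctan(\exp u)$. Its derivative $1/(2\cosh u)$ is positive everywhere and lies in $[1/4,1/2]$ on $[0,1]$.

Let $u\in[0,1]$, $\psi\in\mathbb R$ and $z=\Pi_{[0,1]}\psi$. Since $z$ lies between $u$ and $\psi$, the angle between $e(u)$ and $e(\psi)$ is at least $|u-z|/4$. It is also less than $\pi/2$. Using $\cos\varphi\le\exp(-\varphi^2/2)$ on $[0,\pi/2]$, we get
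$$\langle e(u),e(\psi)\rangle\le\exp\big(-(u-z)^2/32\big).\tag{9}$$

Define $O_{t,g}=\sum_{|s|=t}\alpha_g(s)W_g(s)$. By (4), $O_{t,g}=\langle e(u_{t,g}),y_{t,g}\rangle$. Since $W_g(s)$ is the norm of $(W_g(s0),W_g(s1))$, the triangle inequality gives $\|y_{t,g}\|\le O_{t-1,g}$. Moreover, $y_{t,g}/\|y_{t,g}\|=e(\psi)$ for $\psi=\ln(y_{t,g,1}/y_{t,g,0})$. Therefore (9) implies
$$O_{t,g}\le O_{t-1,g}\exp\big(-(u_{t,g}-z_{t,g})^2/32\big),$$
and so
$$\langle\alpha_g,w_g\rangle=O_{\tau,g}\le W_g(\emptyset)\exp(-\tau d_g^2/32).$$
If $\chi_g>0$, then $d_g>\beta/2$, and the exponential is at most $h/2$ by the choice of $\tau$. Also, $\sum_gW_g(\emptyset)^2=\|w\|^2\le4$. The Cauchy–Schwarz inequality now gives
$$\langle q,x\rangle\le\langle q,w\rangle\le\frac h{2\sqrt m}\sum_g\chi_gW_g(\emptyset)\le h\|q\|.\tag{10}$$

Suppose that $x$ is not revealing. Then
$$\operatorname{rms}(d)^2=\frac1\tau\sum_t\operatorname{rms}(u_t-z_t)^2>\beta^2 .$$
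Since $0\le d_g\le\chi_g+\beta/2$, we have $\|q\|=\operatorname{rms}(\chi)\ge\beta/2$. Thus $\tilde q=q$, and (10) gives $\langle p(x),x\rangle\le h$.

*Lipschitz constant.* Take two inputs, and let $\Delta$ denote the difference between corresponding quantities. Let $x_g$ be the part of $x$ in tree $g$, and put
$$S_{t,g}=\sqrt n\,\|\Delta x_g\|+\sum_{t'=1}^t|\Delta u_{t',g}|.$$
Then $\operatorname{rms}(S_0)=2^{\tau/2}\|\Delta x\|$.

Since $w_{g,b}\ge n^{-1/2}$, we have $|\Delta\ln w_{g,b}|\le S_{0,g}$ for all $b$. Hence $|\Delta\ln W_g(s)|\le S_{0,g}$ for all $s$. The functions $\ln e_0$ and $\ln e_1$ are $1$-Lipschitz, so
$$|\Delta\ln\alpha_g(s)|\le S_{t-1,g}-S_{0,g}\qquad\text{for }|s|=t-1.$$
Each summand of $y_{t,g,i}$ is positive and changes by a factor between $\exp(-S_{t-1,g})$ and $\exp(S_{t-1,g})$. The same is then true of the sum, so $|\Delta z_{t,g}|\le2S_{t-1,g}$.

Since $f$ is $\Lambda$-Lipschitz, it follows that $\operatorname{rms}(S_t)\le(1+2\Lambda)\operatorname{rms}(S_{t-1})$. Therefore
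$$\operatorname{rms}(S_\tau)\le\big(\sqrt2\,(1+2\Lambda)\big)^\tau\|\Delta x\|.$$

Next,
$$|\Delta\chi_g|\le\max_t\big(|\Delta u_{t,g}|+|\Delta z_{t,g}|\big)\le3S_{\tau,g}.$$
Changing one tensor factor at a time gives $\|\Delta\alpha_g\|\le S_{\tau,g}$. Since $\chi_g\le1$, we obtain $\|\Delta q\|\le4\operatorname{rms}(S_\tau)$. Also $\|\Delta\tilde q\|\le2\|\Delta q\|$. By (8) and Lemma A.1, the Lipschitz constant of $p$ is at most
$$\frac{32}\beta\big(\sqrt2\,(1+2\Lambda)\big)^\tau .$$
Since $h\le1/2$ and $\tau=O(\ln(1/h))$, both this number and $2^\tau$ are at most $h^{-a}$ for an absolute constant $a$. ∎

### C.2 Proof of Lemma 3.3

The probes of $x$ are those of the one evaluation of $p_1$, together with those of the evaluations of $p_2$ in (6) for all blocks and all scales. Since $n_1,n_2\ge4$, their number is at most
$$n_1^2+n_1(\bar\ell+1)n_2^2\le(n_1n_2)^2 .$$

*Norm.* The vector $Q(s,v)$ is a combination of at most two nonnegative unit vectors, with nonnegative coefficients that sum to $s$. Hence $Q(s,v)\ge0$ and $\|Q(s,v)\|\ge s/\sqrt2$. Since $\|\alpha\|=1$, we get $\|q\|\ge1/\sqrt2$.

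*Lipschitz constant.* At each node $s_\ell$, the map $Q(s_\ell,\cdot)$ is $K_2/h_1$-Lipschitz, because the two factors $s_\ell$ in (6) cancel. Interpolation preserves this bound.

For fixed $v$, the slope of $Q(\cdot,v)$ on $[s_{\ell+1},s_\ell]$ has norm at most $(s_\ell+s_{\ell+1})/(s_\ell-s_{\ell+1})=3$. On $[0,s_{\bar\ell}]$ it has norm one. The vector of block norms is a $1$-Lipschitz function of $x$. Therefore
$$\|\Delta q\|\le3\|\Delta\alpha\|+\frac{K_2}{h_1}\|\Delta x\|\le\Big(3K_1+\frac{K_2}{h_1}\Big)\|\Delta x\|.$$
By Lemma A.1, normalization costs a factor $\sqrt2$. This gives the claimed Lipschitz constant.

*Correlation.* Suppose that $x$ is not revealing. Then none of the arguments of $p_1$ and $p_2$ is revealing. For $\rho>0$ we have $v=\max\{\|v\|,\rho\}\,\Pi_{\mathbb B^{n_2}}(v/\rho)$. Taking $\rho=h_1s_\ell$ gives
$$\langle Q(s_\ell,x_j),x_j\rangle\le h_2\big(s_\ell\|x_j\|+h_1s_\ell^2\big).$$
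The piecewise linear interpolant of $s^2$ at our nodes is at most $2s^2$ on $[s_{\bar\ell},1]$. On $[0,s_{\bar\ell}]$ it is at most $s_{\bar\ell}^2\le1/n_1$. Consequently,
$$\langle q,x\rangle\le h_2\sum_{j=1}^{n_1}\Big(\alpha_j\|x_j\|+h_1\big(2\alpha_j^2+1/n_1\big)\Big)\le4h_1h_2,$$
where we used $\sum_j\alpha_j\|x_j\|\le h_1$. Dividing by $\|q\|\ge1/\sqrt2$ gives $\langle p(x),x\rangle\le6h_1h_2$. ∎

### C.3 Proof of Theorem 3.4

Set
$$\theta=1-\frac1{2a},\qquad\kappa_*=42^{2a},\qquad\kappa_i=h^{-a\theta^i}.$$
We construct $(h_i,\kappa_i/h_i)$-evaders with $h_i\le h$, stopping as soon as $i=r$ or $\kappa_i\le\kappa_*$. For $i=0$, use Lemma 3.2 with $h_0=h$.

Suppose that $\kappa_i>\kappa_*$, and put $\zeta=\kappa_i^{-1/a}\le42^{-2}$. Lemma 3.2 gives a $(\zeta,\kappa_i)$-evader in dimension at most $m\kappa_i$. Apply Lemma 3.3 with this map as $p_2$ and the current evader as $p_1$. The result has correlation bound $h_{i+1}=6\zeta h_i\le h_i$ and Lipschitz constant $7\kappa_i/h_i$. Their product is
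$$42\,\kappa_i^{1-1/a}\le\kappa_i^{1-1/(2a)}=\kappa_{i+1},$$
which completes the induction step.

At the end we have an $(h_i,\kappa_i/h_i)$-evader $p$ with $\kappa_i\le\kappa$. The map $x\mapsto p(h_ix/h)$ is then an $(h,\kappa/h)$-evader. Since $\sum_i\theta^i\le2a$, its dimension is at most
$$mh^{-a}\prod_{i<r}(m\kappa_i)\le m^{r+1}h^{-a-2a^2}.$$
If $\theta^r\log_2(1/h)\le1$, then $\kappa_r\le2^a\le\kappa_*$. This proves the last sentence of the theorem.

It remains to check efficiency. The evader and its probes are computed by $\operatorname{poly}(n)$ operations. Each is an evaluation of $f$, an arithmetic operation, a norm, a projection, a piecewise linear function, a logarithm or an exponential. Denominators and arguments of logarithms are at least $2^{-\operatorname{poly}(n)}$; for example, $y_{t,g,i}\ge n^{-1/2}$. Each operation is therefore $2^{\operatorname{poly}(n)}$-Lipschitz on its range of inputs, and polynomially many extra bits of precision suffice. ∎

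## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

Let $\rho=D/\sqrt k$ and $h=1/(2\sqrt k)$. Take the $(h,\kappa/h)$-evader $p$ of Theorem 3.4, with $r$ chosen below. Choose a rational number $A$ with
$$\frac{\omega(\rho)}{8\kappa}\le A\le\frac{\omega(\rho)}{4\kappa},$$
and define
$$X=\tfrac D2\,\mathbb B^n,\qquad F(x)=-A\,p(2x/D).$$

This mapping is Lipschitz. For $t=\|x-y\|>0$, inequality (1) gives
$$\|F(x)-F(y)\|\le A\min\{2,\ 4\kappa t/\rho\}\le\omega(\rho)\min\{1,t/\rho\}\le\omega(t).$$
Thus Assumption 2.1 holds.

Consider a certificate of size at most $k$, and write $\bar x_t=2x_t/D$. If no $\bar x_t$ is revealing, then (3) gives
$$\epsilon=\frac{AD}2\left(\Big\|\sum_t\lambda_tp(\bar x_t)\Big\|-\sum_t\lambda_t\langle p(\bar x_t),\bar x_t\rangle\right)\ge\frac{AD}2\Big(\frac1{\sqrt k}-h\Big)\ge\frac{E_\omega(k)}{32\kappa}.$$
Hence every certificate with residual at most $E_\omega(k)/(64\kappa)$ contains a revealing point. Checking the at most $kn^2$ probes of its points solves the task of Theorem 2.3. In the white-box model, the slack between $\beta$ and $2\beta$ absorbs the rounding of the probes.

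In the query model, one evaluation of $F$ is simulated by at most $n^2$ evaluations of $f$. An algorithm that finds such a certificate with $J$ queries must therefore satisfy $(J+k)n^2\ge2^{c_0m}$.

Put $c=1/(64\kappa_*)$. For (i) and (ii), take $r=\lceil2a\ln\log_2(4k)\rceil$. Then $\theta^r\log_2(1/h)\le1$, so $\kappa=\kappa_*$, and $n\le m^{r+1}(2k)^{a'}$. This proves (ii). For fixed $k$, the reduction takes polynomial time, which proves (i).

For (iii), take a constant $r$ with $a\theta^r\le\min\{\gamma,1\}$. Then $\kappa\le\kappa_*k^\gamma$, and $n$ is polynomial in $m$ and $k$. This gives the query bound. Taking $k=m$ and enlarging $C_\gamma$ gives the PPAD-hardness statement. ∎

### D.2 Proof of Corollary 4.2

Here $E_\omega(k)=\varepsilon\,(k_\nu/k)^{(1+\nu)/2}$. The first claim follows from Lemma 2.2. If $k\le c^2k_\nu$, then $cE_\omega(k)\ge c^{-\nu}\varepsilon\ge\varepsilon$, and Theorem 4.1 applies. ∎

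## E Proofs for Section 5

### E.1 Proof of Theorem 5.1

*The game.* Let $h=1/(20\sqrt k)$. Take the $(h,K)$-evader $p$ of Lemma 3.2, so that $K=h^{-a}$ and $n\le mh^{-a}$. Fix $j\ge2$ with $1/(4j-2)\le\gamma$, and put
$$M=\big((2j)^j/h\big)^{1/(2j-1)}.$$
Then $M=O_\gamma(k^\gamma)$. Take the list of Lemma A.2 and repeat it until its length satisfies $N\ge(nK/h)^2$. The number $N$ is polynomial in $m$ and $k$.

For $y\in[-1,1]^N$, define
$$x(y)=\frac1N\sum_iy_i\xi_i .$$
For every unit vector $v$, Lemma A.2 and the Cauchy–Schwarz inequality give $\langle x(y),v\rangle\le1$. Thus $x(y)\in\mathbb B^n$. Let $s^{(i)}$ be the profile $s$ with entry $i$ replaced by zero. The payoffs are
$$U_i(s)=\frac{s_i}M\;\Pi_{[-M,M]}\big\langle\xi_i,\ p(x(s^{(i)}))\big\rangle .$$

*Expected payoffs.* Under a product distribution with mean $y$, player $i$ receives $y_iG_i(y)$ in expectation, where
$$G_i(y)=\frac1M\,\mathbb E\,\Pi_{[-M,M]}\big\langle\xi_i,\ p(x(s^{(i)}))\big\rangle .$$
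Deviating to $s_i'$ gives $s_i'G_i(y)$. By independence,
$$\mathbb E\|x(s^{(i)})-x(y)\|^2=\frac n{N^2}\Big(y_i^2+\sum_{l\ne i}(1-y_l^2)\Big)\le\frac nN .$$
Since $\|\xi_i\|=\sqrt n$, replacing $x(s^{(i)})$ by $x(y)$ changes $MG_i(y)$ by at most $nK/\sqrt N\le h$.

The projection onto $[-M,M]$ moves a number $Y$ by at most $|Y|^{2j}M^{1-2j}$. By Lemma A.2, removing it costs at most $(2j)^jM^{1-2j}=h$ on average over $i$. Hence
$$\frac1N\sum_i\big|MG_i(y)-\langle\xi_i,p(x(y))\rangle\big|\le2h.\tag{11}$$

*Deviations.* Consider a mixture of $k$ product distributions with weights $\lambda_t$ and means $y_t$. The best deviation of player $i$ gains
$$R_i=\Big|\sum_t\lambda_tG_i(y_t)\Big|-\sum_t\lambda_t\,y_{t,i}\,G_i(y_t).$$
Put $x_t=x(y_t)$ and $\bar p=\sum_t\lambda_tp(x_t)$. Suppose that no $x_t$ is revealing. Applying (11) to both terms of $R_i$, and then Lemma A.2 and (3), we obtain
$$\frac MN\sum_iR_i\ge\frac1N\sum_i|\langle\xi_i,\bar p\rangle|-\sum_t\lambda_t\langle p(x_t),x_t\rangle-4h\ge\frac1{\sqrt{3k}}-5h>\frac1{4\sqrt k}.$$
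Some player therefore gains more than $1/(4M\sqrt k)$, which is at least $c_\gamma k^{-1/2-\gamma}$ for a suitable $c_\gamma>0$.

It follows that every $k$-sparse CCE of this accuracy yields a revealing point $x_t$, and hence a solution of the task in Theorem 2.3. The reduction is polynomial in $m$ and $k$. Keeping $k$ fixed, or taking $k=m$, proves (i). Each payoff query and each of the $k$ final checks uses at most $n^2\le N$ evaluations of $f$, which proves (ii). ∎

### E.2 Proof of Corollary 5.2

We use the standard link between regret and sparsity, as in Foster et al. (2023). If every player has regret at most $R$ after $T$ rounds, then the uniform mixture of the $T$ product distributions played is a $T$-sparse $(R/T)$-CCE.

Apply Theorem 5.1 with $\gamma/2$ in place of $\gamma$ and with $k=m=T$. Then $N$ is polynomial in $T$, so $N^{o(1)}=T^{o(1)}$. For large $T$, the assumed regret bound gives
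$$R/T\le c_{\gamma/2}\,T^{-1/2-\gamma/2}.$$
In the query model this contradicts Theorem 5.1(ii). In the white-box model it solves a PPAD-hard problem in polynomial time. ∎
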